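\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem*{theorem-non}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[The Error of the Vector Bellman Equations]{An Exact Criterion and a Sharp Error Bound for the Vector Extension of the Bellman Equations of a Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
White's equations for a finite-horizon Markov decision process with vector rewards need not produce the Pareto efficient returns of deterministic Markovian policies. Mifrani, who discovered this, gave sufficient conditions for their validity. We give a necessary and sufficient condition on the dynamics for the equations to be valid for all rewards, and we determine how large their error can be otherwise. Both answers involve a single number $\kappa$, the largest probability of reaching a point of choice by a path other than the most probable one. The equations are valid for all rewards if and only if $\kappa=0$. With $m\geq 2$ objectives, their worst relative error lies between $\kappa/2$ and $12\sqrt{\kappa}\log m$, whatever the horizon and the numbers of states and actions. A refinement of the upper bound is shown to be sharp, up to an absolute constant, for all $\kappa$ and $m$. In finite models $\kappa$ can be found within a factor of two in polynomial time, whereas deciding validity for one given reward function is $\Pi_2^p$-complete.
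\end{abstract}
\maketitle

\section{Introduction}

\citet{white} proposed a set-valued version of the Bellman equations for computing the efficient returns of a Markov decision process with several objectives, and algorithms continue to be built on it \citep{mandow}. \citet{mifrani} showed that the equations can fail for the deterministic Markovian policies for which they were intended. He also identified what they actually compute, and found classes of models in which they are correct. Two questions remain. Exactly which dynamics make the equations correct? And when they are incorrect, by how much can they overstate what a Markovian policy achieves? This paper answers both.

We first fix the model. There are epochs $1,\dots,N$, a finite set of states $S$, and a nonempty compact metric space of actions $A_s$ for each $s\in S$. A \emph{node} is a pair $x=(t,s)$ of an epoch and a state, and we write $A_x=A_s$. If $t<N$, action $a\in A_x$ earns $R(x,a)\in\R^m$ and leads to the node $y$ of epoch $t+1$ with probability $p(y|x,a)$. Both are continuous in $a$. A node $x$ of epoch $N$ earns a terminal reward $R(x)$. The \emph{dynamics} are all these data except the rewards. Throughout, $m\geq2$, vectors are ordered componentwise, and $\one=(1,\dots,1)$.

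A \emph{path} from a node $o$ is a sequence of nodes of consecutive epochs that begins with $o$. A \emph{policy} $\pi$ from $o$ assigns an available action to every such path ending before epoch $N$. It is \emph{Markovian} if the action depends on the last node alone. Policies are deterministic unless we say otherwise. Let $u^\pi\in\R^m$ be the expected total reward, or \emph{return}, of $\pi$. Let $V'(o)$ be the set of returns of all policies from $o$, and $V(o)$ that of the Markovian ones. With $e(X)$ denoting the set of maximal, or \emph{efficient}, elements of $X$, White's equations are $U(x)=\{R(x)\}$ at epoch $N$ and
\begin{equation}
U(x)=e(F(x)),\qquad F(x)=\Bigl\{R(x,a)+\sum_y p(y|x,a)v_y \Bigm| a\in A_x,\ v_y\in U(y)\Bigr\}
\end{equation}
at earlier epochs. They are \emph{valid} if $U(x)=e(V(x))$ at every node. What is known about them is the following.

\begin{theorem-non}[{\citealp[Theorems 1 and 5, Propositions 1 and 2]{mifrani}}]
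At every node, $U(x)=e(V'(x))$. The equations are valid if property \textup{(P)} holds, that is, if $F(x)\subseteq V(x)$ at every nonterminal node. Property \textup{(P)} holds when $N\leq3$ and when all transitions are deterministic.
\end{theorem-non}

Define the \emph{error} of the equations and the \emph{scale} of the returns by
\begin{equation}
\Delta=\max_o\ \sup_{w\in U(o)}\ \min_{v\in V(o)}\ \max_{i}\,(w_i-v_i),
\qquad
L=\max_o\ \max_{v,v'\in V(o)}\|v-v'\|_\infty .
\end{equation}
We shall see that $0\leq\Delta\leq L$, and that $\Delta=0$ is equivalent to validity.

Call $x$ a \emph{choice node} if its epoch is less than $N$ and $A_x$ has at least two elements. For a policy $\pi$ from $o$, let $\Prob^\pi(h)$ be the probability of the path $h$, and put
\[
\mu^\pi(x)=\sum_{h\text{ ends at }x}\Prob^\pi(h),\qquad b^\pi(x)=\max_{h\text{ ends at }x}\Prob^\pi(h).
\]
Empty maxima are zero. The \emph{merging index} of the dynamics is
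\begin{equation}
\kappa=\max\bigl\{\mu^\pi(x)-b^\pi(x)\bigm| o\text{ a node},\ \pi\text{ a policy from }o,\ x\text{ a choice node}\bigr\}.
\end{equation}
The maximum is attained, by compactness and continuity. Finally, let $\Phi(0,m)=0$ and, for $\kappa>0$,
\begin{equation}
\Phi(\kappa,m)=\min\Biggl\{1,\ \sqrt{\kappa\,\log m\cdot\log\min\Bigl\{m,\ 2+\frac1{\kappa\log m}\Bigr\}}\ \Biggr\}.
\end{equation}
This function is nondecreasing in $\kappa$. It is at most $\sqrt\kappa\log m$, with equality when $\kappa\leq1/(m\log m)$. Our main result is as follows.

\begin{theorem}\label{main}
Let $m\geq2$.
\begin{itemize}
\item[\textbf{(a)}] Any dynamics admit rewards for which $L\leq1$ and $\Delta\geq\kappa/2$.
\item[\textbf{(b)}] Every model satisfies $\Delta\leq12\,L\,\Phi(\kappa,m)$.
\item[\textbf{(c)}] For every $\kappa_0\in(0,1]$ there is a stationary model, with at most two actions per state, for which $\kappa\leq\kappa_0$, $L\leq1$ and $\Delta\geq\Phi(\kappa_0,m)/1700$.
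\end{itemize}
In particular, White's equations are valid for all rewards if and only if $\kappa=0$.
\end{theorem}

Since neither $N$ nor the size of the model enters these bounds, the criterion is stable. For fixed $m$ and any sequence of dynamics, the worst relative error tends to zero if and only if the merging index does.

Besides Mifrani's theorem, the closest results concern settings in which history gives no advantage at all. This is so when Markovian policies may randomize \citep{derman}, as they do in the linear programs of \citet{noll} and in the recent set-valued Bellman principle of \citet{feinstein}. It is also so for deterministic policies when the initial distribution and the transitions are nonatomic \citep{fp02,fp19}. Part (b) may be viewed as a finite, quantitative relative of the latter theorem. It allows choice nodes of large probability, however, and these are responsible for the square root. Computational questions for deterministic policies with restricted memory are studied by \citet{cmh} and \citet{delgrange}. We know of no earlier necessary and sufficient condition on the dynamics for the validity of White's equations, and of no earlier sharp bound on their error.

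Section 2 proves part (a) and treats exact validity. Part (b) is proved in Section 3 and part (c) in Section 4. Section 5 contains examples.

\section{A Necessary and Sufficient Condition for Validity}

We begin with two standard facts. First, $V(o)$ and $V'(o)$ are compact, being continuous images of finite products of action spaces. Each of their points is therefore dominated by an efficient one: maximize the sum of the coordinates among the points that dominate it. Second, by scalar backward induction \citep[Chapter 4]{puterman}, each coordinate of the return is maximized and minimized by deterministic Markovian policies. Hence
\begin{equation}\label{scale}
\|u-u'\|_\infty\leq L
\end{equation}
for the returns $u,u'$ of any two policies from the same node, even randomized ones.

\begin{lemma}\label{error}
$\Delta$ is the least $\varepsilon\geq0$ such that, for every node $o$ and every $w\in V'(o)$, some $v\in V(o)$ satisfies $v\geq w-\varepsilon\one$. Moreover $\Delta\leq L$, and the equations are valid if and only if $\Delta=0$.
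\end{lemma}

\begin{proof}
Terminal nodes show that $\Delta\geq0$. The first assertion follows because $U(o)=e(V'(o))$ contains a point dominating any given point of $V'(o)$. The bound $\Delta\leq L$ follows from \eqref{scale}. Validity clearly gives $\Delta=0$. Suppose $\Delta=0$. Each $w\in U(o)$ is dominated by some $v\in V(o)\subseteq V'(o)$, so $w=v$ and $w\in e(V(o))$. Each $v\in e(V(o))$ is in turn dominated by some $w\in U(o)\subseteq V(o)$, so $v=w\in U(o)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(a)}]
Assume $\kappa>0$, and let $o,\pi,x$ attain it. List the paths ending at $x$ so that their probabilities satisfy $p_1\geq p_2\geq\cdots$. Then
\[
p_1+p_3+\cdots\ \geq\ p_2+p_4+\cdots\ \geq\ \tfrac12(p_2+p_3+\cdots)=\kappa/2 .
\]
Choose distinct $a,a'\in A_x$ and a continuous $f:A_x\to[-1,1]$ with $f(a)=1$ and $f(a')=-1$. Put $R(x,\cdot)=(\max\{f,0\},\max\{-f,0\},0,\dots,0)$, and let all other rewards vanish. Then $L\leq1$. Modify $\pi$ to take $a$ on the odd-numbered paths and $a'$ on the even-numbered ones. The first two coordinates of its return are both at least $\kappa/2$. For a Markovian policy, one of them is zero. Lemma \ref{error} gives $\Delta\geq\kappa/2$.
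\end{proof}

\begin{corollary}\label{exact}
For given dynamics and $m\geq2$, the following are equivalent:
\begin{enumerate}
\item $\kappa=0$, that is, no policy reaches a choice node along two paths of positive probability;
\item $V(o)=V'(o)$ for all nodes $o$ and all rewards;
\item \textup{(P)} holds for all rewards;
\item White's equations are valid for all rewards.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (1), and let $\pi$ be a policy from $o$. At each choice node that $\pi$ reaches, prescribe the action it takes on the unique path of positive probability ending there. Prescribe any action elsewhere. By induction on the epoch, this Markovian policy generates the same distribution of paths and actions as $\pi$. This gives (2). Next, $F(x)\subseteq V'(x)$, since an action at $x$ can be followed by a separate policy from each successor. So (2) implies (3). Mifrani's theorem shows that (3) implies (4), and Theorem \ref{main}(a) shows that (4) implies (1).
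\end{proof}

Condition (1) accounts for each of Mifrani's cases. Two paths need two transitions to separate and meet again, so for $N\leq3$ they cannot do so at a choice node. Deterministic dynamics give each policy a single path. And if the state is enlarged to record the whole history, distinct paths never meet.

Although $\kappa$ is a maximum over history-dependent policies, it can be estimated by scalar recursions. Suppose the action sets are finite, and fix a choice node $x$. At the epoch of $x$, let $f$ be the indicator of $x$ and let $g=0$. At an earlier node $y$, let $z_a$ be a successor $z$ maximizing $p(z|y,a)f(z)$, and set
\begin{align*}
f(y)&=\max_a\sum_z p(z|y,a)f(z),\\
g(y)&=\max_a\Bigl[p(z_a|y,a)g(z_a)+\sum_{z\neq z_a}p(z|y,a)f(z)\Bigr].
\end{align*}
Let $\hat\kappa$ be the largest value of $g(y)$ over all $x$ and $y$.

\begin{proposition}
We have $\hat\kappa/2\leq\kappa\leq\hat\kappa$. In particular, for finite dynamics with rational probabilities, validity for all rewards can be decided in time polynomial in $N$ and the size of the data.
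\end{proposition}

\begin{proof}
The number $f(y)$ is the largest probability of reaching $x$ from $y$. Let $\pi$ be a policy from $y$ which first takes $a$ and which follows $\pi'$ from $z_a$. Then $b^\pi(x)\geq p(z_a|y,a)b^{\pi'}(x)$, and backward induction gives $\mu^\pi(x)-b^\pi(x)\leq g(y)$.

Conversely, starting at $y$, follow the maximizing actions for $g$ and the corresponding successors $z_a$ up to the epoch of $x$. This defines a path $h$. Consider the policy that takes these actions along $h$ and maximizes the probability of reaching $x$ once it leaves $h$. Classify the paths other than $h$ that end at $x$ by their first node off $h$. The probabilities of the classes sum to $g(y)$. If none exceeds $g(y)/2$, deleting any single path leaves probability at least $g(y)/2$ of reaching $x$.

Otherwise some class has probability greater than $g(y)/2$. It leaves $h$ for a node $z$ at a step where $h$ moves to $z_a$. Change the policy so that it also maximizes the probability of reaching $x$ after that step of $h$. By the choice of $z_a$, we obtain two disjoint classes of paths to $x$, each of probability greater than $g(y)/2$. In either case $\kappa\geq g(y)/2$.
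\end{proof}

No comparable test should be expected for a single reward function. The next reduction uses opposite rewards to encode subset sums, a familiar device in this area \citep[compare][]{cmh}.

\begin{proposition}
For finite models with rational data listed epoch by epoch, deciding whether White's equations are valid is $\Pi_2^p$-complete. Hardness holds already for $N=4$ and $m=2$.
\end{proposition}

\begin{proof}
By Lemma \ref{error} and backward induction, validity is equivalent to the following statement: for all nonterminal $x$, all $a\in A_x$ and all choices $v_y\in V(y)$, some $v\in V(x)$ dominates $R(x,a)+\sum_yp(y|x,a)v_y$. Markovian policies have polynomial size and can be evaluated in polynomial time. So the problem is in $\Pi_2^p$.

Given nonnegative integers $a_1,\dots,a_k,b_1,\dots,b_l,T$, let $X$ be the set of subset sums of the $a_i$, and let $Y$ consist of $T$ minus the subset sums of the $b_j$. Deciding whether $X\subseteq Y$ is $\Pi_2^p$-complete \citep{berman}. Put $M=1+\sum_i a_i$ and $n=k+l+2$. All our rewards have the form $(r,-r)$, and we record only $r$. Every return is then efficient, so validity means $V=V'$ at all nodes.

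A state $s_0$ has two actions. The first leads, with probability $1/n$ each, to $k$ states, the $i$th offering a choice between rewards $0$ and $na_i$. It also leads, with probability $1/n$ each, to two single-action states. Both of these lead to one state offering a choice between $0$ and $nM$. The second action at $s_0$ earns $M+T$ and leads, with probability $1/n$ each, to $l$ states, the $j$th offering a choice between $0$ and $-nb_j$. All remaining probability goes to a single-action absorbing state, and all other rewards are zero.

For $N=4$, paths can merge at a choice node only when the start is $o=(1,s_0)$, so $V=V'$ elsewhere. At $o$,
\[
V(o)=X\cup(2M+X)\cup(M+Y),\qquad V'(o)=V(o)\cup(M+X).
\]
As $M+X$ meets neither $X$ nor $2M+X$, equality holds if and only if $X\subseteq Y$.
\end{proof}

\section{An Error Bound Independent of the Horizon}

In this section we assume $L\leq1$, fix a nonterminal starting node $o$, and write $\ell=\log m$. Only $o$ and the nodes of later epochs are considered. We shall turn a given policy into a Markovian one in two stages, dealing first with the nodes that are reached by a path of large probability, and then with the rest.

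Both stages use randomized rounding \citep{rt} and exponential supermartingales in the manner of \citet{freedman}. We need the following observation. If $\lambda>0$ and the random variables $M_1,\dots,M_m$ satisfy $\E \exp(\lambda M_i)\leq \exp(\lambda^2W)$, then $\E\sum_i \exp(\lambda M_i)\leq m\exp(\lambda^2W)$. Thus some outcome satisfies
\begin{equation}\label{max}
\max_i M_i\leq \ell/\lambda+\lambda W .
\end{equation}

The first stage is the main step. A loss of $\kappa$ at each node could add up to a large total. To avoid this, we make the paths that meet at a node share their entire future behavior. Probability that has merged then stays merged, and the merging index controls its accumulation.

\begin{lemma}\label{heavy}
Let $\kappa>0$, $\Theta=\sqrt{\kappa/\ell}$ and $\kappa\leq\theta\leq\Theta$. Put $G=1+\log(\Theta/\theta)$. For every policy $\pi$ from $o$ there is a policy $\pi'$ from $o$ such that
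\begin{itemize}
\item[\textbf{(a)}] if $x$ is a choice node with $b^{\pi'}(x)>\theta$, then $\pi'$ takes the same action on all paths ending at $x$;
\item[\textbf{(b)}] $u^{\pi'}\geq u^\pi-4\sqrt{\kappa\ell G}\,\one$.
\end{itemize}
\end{lemma}

\begin{proof}
Given a policy, the \emph{continuation} of a path $h$ ending at $x$ is the policy from $x$ that is followed after $h$. Denote its return by $u_h$.

\emph{Construction.} Starting with $\pi$, we treat the choice nodes one at a time, in order of nondecreasing epoch. On coming to $x$, compute $\Prob(h)$, $\mu(x)$ and $b(x)$ for the current policy. If $b(x)\leq\theta$, do nothing. Otherwise call $x$ \emph{heavy}, and let $h_x$ be the most probable path to $x$. It is the only path to $x$ of probability greater than $\theta$, since the others have total probability at most $\kappa\leq\theta$. Select a path $H$ ending at $x$ as follows:
\begin{itemize}
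\item if $b(x)>\Theta$, take $H=h_x$;
\item if $\theta<b(x)\leq\Theta$, take $H=h$ with probability $\Prob(h)/\mu(x)$.
\end{itemize}
Then give the continuation of $H$ to every path ending at $x$. Every outcome is again a deterministic policy, so the definition of $\kappa$ applies at each step. The return changes by
\begin{equation}\label{change}
\sum_{h\text{ ends at }x}\Prob(h)(u_H-u_h).
\end{equation}

Let $\pi'$ be the final policy. Treating a node of epoch $k$ does not alter the probability of any path ending at an epoch up to $k$. Hence $\mu(x)$, $b(x)$ and $h_x$, as computed when $x$ is treated, are also those of $\pi'$. Later treatments do not alter the actions taken at $x$. This proves (a) for every outcome.

\emph{The probability that newly merges at a node.} For a heavy node $x$, let its \emph{predecessor} $x^-$ be the last heavy node on $h_x$ before $x$, if there is one. Put
\[
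r(x)=\frac{\mu(x)}{b(x)}-1\leq\frac{\kappa}{b(x)},\qquad \iota(x)=b(x)\bigl(r(x)-r(x^-)\bigr),
\]
where $r(x^-)=0$ if $x$ has no predecessor. We claim that $\iota(x)\geq0$ and that, just before $x$ is treated, the paths to $x$ whose continuation differs from that of $h_x$ have total probability at most $\iota(x)$.

Without a predecessor, $\iota(x)=\mu(x)-b(x)$ and the claim is clear. Otherwise let $y=x^-$. The initial segment of $h_x$ ending at $y$ has probability greater than $\theta$, so it is $h_y$. Once $y$ has been treated, all paths to $y$ have the same continuation. Treating a later node $z$ preserves this property, because the new decisions depend only on the part of a path from $z$ onward. Now consider the paths that reach $y$ in any way and then follow $h_x$ from $y$ to $x$. They all have the same continuation as $h_x$. Their total probability is $\mu(y)b(x)/b(y)=\mu(x)-\iota(x)$, which proves the claim.

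Next we show that, for every outcome of the construction and every $\tau\geq\theta$,
\begin{equation}\label{tail}
I(\tau):=\sum_{x\text{ heavy},\ b(x)>\tau}\iota(x)\leq\frac\kappa\tau .
\end{equation}
Run $\pi'$ from $o$. List in order the heavy nodes $x_1,\dots,x_k$ for which $b(x_j)>\tau$ and $h_{x_j}$ is an initial segment of the trajectory. The predecessor of a listed node is also listed. Hence $x_1$ has no predecessor, and $x_{j+1}^-=x_j$. The sum $\sum_j(r(x_j)-r(x_j^-))$ is therefore either empty or equal to $r(x_k)\leq\kappa/\tau$. A heavy node $x$ with $b(x)>\tau$ is listed with probability $b(x)$. So the expectation of this sum is $I(\tau)$, and \eqref{tail} follows.

\emph{The loss of return.} By \eqref{scale}, \eqref{change} and the claim, the treatments with $b(x)>\Theta$ together lose at most $I(\Theta)\leq\sqrt{\kappa\ell}$ in each coordinate.

Fix a coordinate $i$. Let $\xi_x$ be the loss in this coordinate if $x$ receives a random treatment, and let $\xi_x=0$ otherwise. In the first case, conditionally on the earlier treatments, $\xi_x=\mu(x)(\E u_H-u_H)_i$. It has mean zero and satisfies $|\xi_x|\leq\mu(x)\leq2b(x)\leq2\Theta$. Its conditional variance $\sigma_x^2$ satisfies
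\[
\sigma_x^2\leq\mu(x)^2\,\E\,(u_H-u_{h_x})_i^2\leq\mu(x)\iota(x)\leq2b(x)\iota(x).
\]
By \eqref{tail}, for every outcome,
\[
\sum_x\sigma_x^2\leq2\sum_{\theta<b(x)\leq\Theta}b(x)\iota(x)\leq2\Bigl(\theta I(\theta)+\int_\theta^\Theta I(\tau)\,d\tau\Bigr)\leq2\kappa G .
\]
Take $\lambda=1/(2\Theta\sqrt G)$, so that $|\lambda\xi_x|\leq1$. As $\exp(z)\leq1+z+z^2$ for $|z|\leq1$, successive conditioning gives $\E\exp(\lambda\sum_x\xi_x-\lambda^2\sum_x\sigma_x^2)\leq1$. We may thus apply \eqref{max} with $W=2\kappa G$. For some outcome, the random treatments together lose at most $\ell/\lambda+2\lambda\kappa G=3\sqrt{\kappa\ell G}$ in every coordinate. Since $G\geq1$, part (b) follows.
\end{proof}

The second stage combines known techniques. Its first estimate comes from the classical bound on the number of randomizations in a constrained process \citep{ross,altman}. Its second telescopes squared values, as in the total variance arguments of reinforcement learning \citep{azar}.

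\begin{lemma}\label{light}
Let a finite nonempty set $B_x\subseteq A_x$ of \emph{allowed} actions be given at each nonterminal node, and let $\beta>0$. Suppose that $\mu^\varphi(x)\leq\beta$ whenever $|B_x|\geq2$ and $\varphi$ is a Markovian policy from $o$ using allowed actions. Then, for every policy $\pi$ from $o$ using allowed actions, there is a Markovian policy $\varphi$ with
\[
u^\varphi\geq u^\pi-\min\{m\beta,\sqrt{8\beta\ell}\,\}\,\one .
\]
\end{lemma}

\begin{proof}
The probabilities $\nu(x,a)$ that $\pi$ visits $x$ and takes $a\in B_x$ satisfy
\begin{equation}\label{flow}
\nu\geq0,\qquad\sum_a\nu(x,a)=1_{\{x=o\}}+\sum_{y,a}\nu(y,a)p(x|y,a)
\end{equation}
at all nonterminal nodes $x$. Conversely, any solution of \eqref{flow} is generated by the randomized Markovian policy $\sigma$ with $\sigma(a|x)$ proportional to $\nu(x,a)$, any allowed action being used where $\nu(x,\cdot)=0$. This follows by induction on the epoch \citep{derman}. The return is linear in $\nu$. Add to \eqref{flow} the $m$ equations stating that the return is $u^\pi$. Let $\nu$ be a vertex of the resulting nonempty polytope, and $\sigma$ its policy.

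Let $X$ be the set of nodes with $\nu(x,\cdot)\neq0$. The columns indexed by the support of $\nu$ are linearly independent, and the rows of \eqref{flow} for $x\notin X$ vanish on them. The support thus has at most $|X|+m$ elements, so $\sigma$ randomizes at no more than $m$ nodes. Choose any allowed actions at those nodes to obtain $\varphi$. The two policies agree until one of those nodes is visited, an event of probability at most $m\beta$. By \eqref{scale}, $\|u^\varphi-u^\pi\|_\infty\leq m\beta$.

For the other estimate we may assume $2\beta\ell\leq1$, since otherwise \eqref{scale} suffices. Draw the actions $a_x\sim\sigma(\cdot|x)$ independently, in order of nondecreasing epoch. They define a Markovian policy $\varphi$. The number $\mu(x)=\mu^\varphi(x)$ is determined before $a_x$ is drawn. For any function $f$ on nodes that vanishes at epoch $N$,
\begin{equation}\label{telescope}
\sum_x\mu(x)\Bigl(\sum_yp(y|x,a_x)f(y)-f(x)\Bigr)=-f(o),
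\end{equation}
where $x$ ranges over the nonterminal nodes.

Fix a coordinate $i$. Let $v^*(x)=\max_{v\in V(x)}v_i$, and define the cost
\[
c(x,a)=v^*(x)-R(x,a)_i-\sum_yp(y|x,a)v^*(y)\geq0 .
\]
The expected total cost of any policy from $x$ is $v^*(x)$ minus the $i$th coordinate of its return. It therefore lies in $[0,1]$. Let $J(x)$ be this cost for $\sigma$, and put
\[
Q_x=c(x,a_x)+\sum_yp(y|x,a_x)J(y)\in[0,1],\qquad\eta_x=Q_x-J(x).
\]
Then $\eta_x$ has conditional mean zero, $|\eta_x|\leq1$, and $\eta_x=0$ if $|B_x|=1$. Equation \eqref{telescope} with $f=J$ gives
\[
M_i:=u_i^\pi-u_i^\varphi=\sum_x\mu(x)\eta_x .
\]
Factoring a difference of squares and using Jensen's inequality, we have $Q_x^2\leq2c(x,a_x)+\sum_yp(y|x,a_x)J(y)^2$. Equation \eqref{telescope} with $f=J^2$ then gives
\begin{equation}\label{squares}
\sum_x\mu(x)\bigl(\eta_x^2+2J(x)\eta_x\bigr)=\sum_x\mu(x)\bigl(Q_x^2-J(x)^2\bigr)\leq2 .
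\end{equation}

Let $\lambda=\sqrt{\ell/(2\beta)}$, so that $2\lambda\beta\leq1$. Put $z_x=\lambda\mu(x)\eta_x(1-2\lambda\beta J(x))$. These variables have conditional mean zero, and satisfy $|z_x|\leq1/2$ and $z_x^2\leq\lambda^2\beta\mu(x)\eta_x^2$. By \eqref{squares},
\[
\sum_x(z_x-z_x^2)\geq\lambda M_i-2\lambda^2\beta .
\]
Since $\exp(z-z^2)\leq1+z$ for $|z|\leq1/2$, and $\E\prod_x(1+z_x)=1$, we obtain $\E\exp(\lambda M_i)\leq\exp(2\lambda^2\beta)$. By \eqref{max}, some outcome has $\max_iM_i\leq\ell/\lambda+2\lambda\beta=\sqrt{8\beta\ell}$.
\end{proof}

We can now combine the two stages.

\begin{proof}[Proof of Theorem \ref{main}\textup{(b)}]
The case $\kappa=0$ is covered by Corollary \ref{exact}. If $L=0$ or $\kappa\ell\geq1$, the bound follows from $\Delta\leq L$, because $\Phi\geq\sqrt{\log2}$ in the latter case. We may therefore rescale to $L=1$ and assume $0<\kappa\ell<1$. Set
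\[
\Theta=\sqrt{\kappa/\ell},\qquad\theta=\max\{\kappa,\Theta/m\},\qquad\Lambda=\log\min\{m,\,2+1/(\kappa\ell)\}.
\]
Then $\kappa\leq\theta\leq\Theta$ and $\log(\Theta/\theta)\leq\Lambda$. Given $\pi$, take $\pi'$ from Lemma \ref{heavy}. Let $B_x$ be the finite set of actions that $\pi'$ takes on paths ending at $x$.

We verify the hypothesis of Lemma \ref{light} with $\beta=2\theta$. Let $\varphi$ use allowed actions, and let $h$ be a path with $\Prob^\varphi(h)>\theta$. Suppose an initial segment of $h$, ending at a nonterminal node $y$, has the same probability under $\varphi$ and $\pi'$. Then $b^{\pi'}(y)>\theta$, so $|B_y|=1$ by Lemma \ref{heavy}(a). The two policies thus take the same action there, and the next segment also has equal probabilities. By induction, every nonterminal node on $h$ has just one allowed action. Consequently, $|B_x|\geq2$ implies $b^\varphi(x)\leq\theta$, and hence $\mu^\varphi(x)\leq\theta+\kappa\leq2\theta$.

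Apply Lemma \ref{light} to $\pi'$. If $\theta=\kappa$, the further loss is at most $\sqrt{16\kappa\ell}$. If $\theta=\Theta/m$, it is at most $2\Theta\leq4\sqrt{\kappa\ell}$. By Lemma \ref{error} and the inequality $\Lambda\geq\log2$,
\[
\Delta\leq4\sqrt{\kappa\ell}\,\bigl(\sqrt{1+\Lambda}+1\bigr)\leq12\sqrt{\kappa\ell\Lambda}.
\]
Together with $\Delta\leq1$, this is the assertion.
\end{proof}

\section{On the Sharpness of the Bound}

The factor $G$ in Lemma \ref{heavy} arose from summing over the scales of probability between $\theta$ and $\Theta$. We now construct models in which each of many scales contributes to the error.

\begin{proposition}\label{lower}
Let $q,D\geq1$ be integers, let $n\geq4^{D+1}$ be a power of two, and let $m\geq2^{q+16(D-1)}$. There is a stationary model with $m$ objectives and at most two actions per state such that
\[
\kappa\leq\frac1{2qn^2},\qquad L\leq1,\qquad\Delta\geq\frac{\sqrt D}{42\,n}.
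\]
\end{proposition}

\begin{proof}
\emph{Dynamics.} Consider a forest of $n$ complete binary trees with levels $l=0,\dots,D-1$. Divide the $n2^l$ vertices of level $l$ into $4^l$ \emph{groups} of $n2^{-l}$ vertices each. There are $K<4^D$ groups in all. Take $q$ copies of this forest.

Every vertex is a state with two actions. \emph{Stop} leads to an absorbing state. \emph{Continue} leads to each child with probability $1/2$, or to the absorbing state from the last level. All other states have one action.

Put $\alpha=1/(2q)$ and $\gamma=1/(2n^2)$. An initial state $s_0$ leads into disjoint deterministic chains of states, which we call corridors. Each root is the destination of a \emph{main} corridor, entered with probability $\alpha/n$. Each vertex, roots included, is the destination of a \emph{side} corridor, entered with probability $\alpha\gamma$. These probabilities sum to less than $\frac12+\frac12n2^D\gamma<1$, and the remainder goes to the absorbing state. A corridor leading to level $l$ has $l+1$ states. From $o=(1,s_0)$, a vertex of level $l$ can thus be visited only at epoch $l+3$. We take $N=D+3$.

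From a starting state other than $s_0$, at most one path of positive probability leads to any vertex. From $s_0$, at most one such path uses a main corridor, and those using side corridors have total probability less than
\begin{equation}\label{side}
\alpha\gamma\bigl(1+\tfrac12+\tfrac14+\cdots\bigr)=2\alpha\gamma .
\end{equation}
Hence $\kappa\leq2\alpha\gamma=1/(2qn^2)$.

\emph{Rewards.} We need a family $\mathcal E$ of at most $2^{16(D-1)}$ vectors in $\{-1,1\}^K$, repetitions allowed, such that
\begin{equation}\label{khin}
\frac1{|\mathcal E|}\sum_{\epsilon\in\mathcal E}|\langle\epsilon,d\rangle|\geq\frac{\|d\|_2}{\sqrt3}\qquad\text{for all }d\in\R^K .
\end{equation}
For $D=1$ we have $K=1$, and one vector suffices. For $D\geq2$ we use a standard construction \citep{joffe,berger}. Identify the groups with distinct elements of the field of order $4^D$. Let $\chi$ take the value $1$ on half of the field and $-1$ on the other half. Put $\epsilon_g=\chi(f(g))$, where $f$ ranges over the $2^{8D}\leq2^{16(D-1)}$ polynomials of degree at most three. For a uniformly chosen $f$, these signs are unbiased and four-wise independent. So $Y=\langle\epsilon,d\rangle$ satisfies $\E Y^2=\|d\|_2^2$ and $\E Y^4\leq3\|d\|_2^4$. H\"older's inequality $\E Y^2\leq(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ gives \eqref{khin}.

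Create one objective for each pair $(\epsilon,\delta)\in\mathcal E\times\{-1,1\}^q$. In this objective, stopping at a vertex of group $g$ in copy $k$ earns $\delta_k\epsilon_g/2$. All other rewards vanish, as do any objectives added to reach $m$. The process stops at most once, so $L\leq1$.

\emph{A return that Markovian policies cannot approach.} Let $\pi$ be the policy from $o$ that stops on emerging from a side corridor and otherwise continues. In each copy, it stops in a group $g$ of level $l$ with probability $\alpha z_g^*$, where
\[
z_g^*=n2^{-l}\gamma=\frac1{2n2^l}.
\]
Let $\varphi$ be a Markovian policy from $o$, and let $\alpha z_{k,g}$ be its probability of stopping in group $g$ of copy $k$. We claim that, for every $k$,
\begin{equation}\label{distance}
\|z^*-z_k\|_2\geq\frac{\sqrt D}{6n}.
\end{equation}
Since each vertex can be visited at only one epoch, $\varphi$ amounts to a set of stopping vertices. Let $\rho$ be the fraction of the leaves of copy $k$ that lie at or below a stopping vertex.

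Suppose first that $\rho\geq1/8$. The main corridors alone give $\sum_gz_{k,g}\geq1/8$, whereas $\sum_gz_g^*<2^D/(2n)\leq1/16$. By the Cauchy--Schwarz inequality,
\[
\|z^*-z_k\|_2\geq\frac1{16\cdot2^D}\geq\frac{2^D}{4n},
\]
which implies \eqref{distance}.

Suppose now that $\rho<1/8$. Call a vertex \emph{shielded} if a proper ancestor is a stopping vertex. Fewer than an eighth of the vertices of any level $l$ are shielded. Hence, in at least half of the groups of that level, at most a quarter of the vertices are shielded. Let $g$ be such a group. If it has an unshielded stopping vertex, then $z_{k,g}\geq1/(n2^l)=2z_g^*$. If it has none, then \eqref{side} gives $z_{k,g}\leq\frac14n2^{-l}\cdot2\gamma=z_g^*/2$. In both cases $|z_g^*-z_{k,g}|\geq z_g^*/2$. Therefore
\[
\|z^*-z_k\|_2^2\geq\sum_{l=0}^{D-1}\frac{4^l}2\Bigl(\frac1{4n2^l}\Bigr)^2=\frac D{32n^2},
\]
and \eqref{distance} follows again.

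By \eqref{khin} and \eqref{distance}, some $\epsilon\in\mathcal E$ satisfies $\sum_k|\langle\epsilon,z^*-z_k\rangle|\geq q\sqrt D/(6\sqrt3\,n)$. Choose each $\delta_k$ to match the sign of the $k$th inner product. In objective $(\epsilon,\delta)$, the return of $\pi$ exceeds that of $\varphi$ by at least
\[
\frac\alpha2\cdot\frac{q\sqrt D}{6\sqrt3\,n}\geq\frac{\sqrt D}{42\,n}.
\]
As $\varphi$ was arbitrary, Lemma \ref{error} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(c)}]
Write $\ell=\log m$, and let $q=\max\{1,\lfloor\frac12\log_2m\rfloor\}$. Then $\ell/4\leq q\leq2\ell$. Let $n$ be the least power of two that is at least $\max\{16,(\kappa_0q)^{-1/2}\}$, and put
\[
D=\min\bigl\{1+\lfloor\tfrac1{32}\log_2m\rfloor,\ \lfloor\tfrac12\log_2n\rfloor-1\bigr\}\geq1 .
\]
We have $n\geq4^{D+1}$ and $q+16(D-1)\leq\log_2m$. Proposition \ref{lower} therefore supplies a model with $\kappa\leq\kappa_0$, $L\leq1$ and $\Delta\geq\sqrt D/(42n)$.

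If $n=16$, then $\Delta\geq1/672$, which suffices. Otherwise $n<2(\kappa_0q)^{-1/2}$, so $1/n\geq\sqrt{\kappa_0\ell}/4$. Also $D\geq\frac1{32}\log\min\{m,n\}$ and $2+1/(\kappa_0\ell)\leq2+2n^2\leq n^3$. Thus
\[
D\geq\tfrac1{96}\log\min\{m,\,2+1/(\kappa_0\ell)\},
\]
and $\Delta\geq\Phi(\kappa_0,m)/(168\sqrt{96})\geq\Phi(\kappa_0,m)/1700$.
\end{proof}

\section{Examples}

Mifrani's counterexample has $N=4$, two states and two actions. Its transitions are uniform, except that action $a_1$ keeps the process in $s_1$ with probability $3/4$. Exactly two paths lead from a node of epoch 1 to a node of epoch 3. The one through $s_2$ has probability at most $1/4$, and both have probability $1/4$ if $a_2$ is always used. Hence $\kappa=1/4$, and suitable rewards on these dynamics give a relative error of at least $1/8$.

For a stochastic class with $\kappa=0$, take any deterministic dynamic program and add a risk of breakdown. Each action leads either to its intended successor or to a single-action absorbing state, with probabilities that may depend on the epoch, the state and the action. A policy has at most one surviving path at each epoch. White's equations are therefore valid for all rewards and all horizons.

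The square root in Theorem \ref{main} already appears with $N=4$ and $m=2$. Let an initial state lead to each of $n$ sites by two routes of two steps, with probabilities $\gamma=1/(2n^2)$ and $1/n-\gamma$. At each site one chooses between the rewards $(0,0)$ and $(1,-1)$, and is then absorbed. There are no other choices or rewards. Here $\kappa=\gamma$ and $L=1$. The Markovian returns from the initial node are $(k/n,-k/n)$ for $k=0,\dots,n$. Choosing $(1,-1)$ only on the first route to each site yields the efficient return $(1/(2n),-1/(2n))$. Thus $\Delta=1/(2n)=\sqrt{\kappa/2}$. For $n=10$, a merging index of $0.005$ produces an error of $0.05$.

If there is instead a single site, reached by two routes of probability $\gamma\leq1/2$ each, then $\kappa=\gamma$ and $\Delta\leq\kappa L$ for all rewards. Indeed, it suffices to change the decision on one route. The order of the bound in Theorem \ref{main}(a) therefore cannot be improved either.

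\section{Conclusion}

White's equations are valid for all rewards exactly when no policy can reach a choice node along two paths of positive probability. When such merging occurs, the largest relative error among models with $m$ objectives and merging index at most $\kappa$ is $\Phi(\kappa,m)$, up to absolute constants. We have not tried to optimize those constants.

The necessity of the criterion was proved with rewards that depend on the epoch, as the model permits. If only stationary rewards are admitted, parts (b) and (c) of Theorem \ref{main} still apply, and $\kappa=0$ remains sufficient. We have not determined the exact criterion for that narrower class.

\begin{thebibliography}{99}

\bibitem[Altman(1999)]{altman}
Altman, E. (1999). \emph{Constrained Markov decision processes}. Chapman \& Hall/CRC.

\bibitem[Azar et~al.(2013)]{azar}
Azar, M. G., Munos, R., \& Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning, 91}, 325--349.

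\bibitem[Berger(1997)]{berger}
Berger, B. (1997). The fourth moment method. \emph{SIAM J. Comput., 26}, 1188--1207.

\bibitem[Berman et~al.(2002)]{berman}
Berman, P., Karpinski, M., Larmore, L. L., Plandowski, W., \& Rytter, W. (2002). On the complexity of pattern matching for highly compressed two-dimensional texts. \emph{J. Comput. System Sci., 65}, 332--350.

\bibitem[Chatterjee et~al.(2006)]{cmh}
Chatterjee, K., Majumdar, R., \& Henzinger, T. A. (2006). Markov decision processes with multiple objectives. In \emph{STACS 2006}. Springer.

\bibitem[Delgrange et~al.(2019)]{delgrange}
Delgrange, F., Katoen, J.-P., Quatmann, T., \& Randour, M. (2019). Simple strategies in multi-objective MDPs. arXiv:1910.11024.

\bibitem[Derman and Strauch(1966)]{derman}
Derman, C., \& Strauch, R. E. (1966). A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist., 37}, 276--278.

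\bibitem[Feinberg and Piunovskiy(2002)]{fp02}
Feinberg, E. A., \& Piunovskiy, A. B. (2002). Nonatomic total rewards Markov decision processes with multiple criteria. \emph{J. Math. Anal. Appl., 273}, 93--111.

\bibitem[Feinberg and Piunovskiy(2019)]{fp19}
Feinberg, E. A., \& Piunovskiy, A. B. (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. \emph{SIAM J. Control Optim., 57}, 163--191.

\bibitem[Feinstein et~al.(2026)]{feinstein}
Feinstein, Z., Kov\'a\v{c}ov\'a, G., Neufeld, A., \& Rudloff, B. (2026). Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. arXiv:2611.12663.

\bibitem[Freedman(1975)]{freedman}
Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab., 3}, 100--118.

\bibitem[Joffe(1974)]{joffe}
Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab., 2}, 161--162.

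\bibitem[Mandow et~al.(2020)]{mandow}
Mandow, L., P\'erez de la Cruz, J. L., \& Pozas, N. (2020). Multi-objective dynamic programming with limited precision. arXiv:2009.08198.

\bibitem[Mifrani(2023)]{mifrani}
Mifrani, A. (2023). A counterexample and a corrective to the vector extension of the Bellman equations of a Markov decision process. arXiv:2306.16937.

\bibitem[Mifrani and Noll(2025)]{noll}
Mifrani, A., \& Noll, D. (2025). Linear programming for finite-horizon vector-valued Markov decision processes. arXiv:2502.13697.

\bibitem[Puterman(1994)]{puterman}
Puterman, M. L. (1994). \emph{Markov decision processes: Discrete stochastic dynamic programming}. Wiley.

\bibitem[Raghavan and Thompson(1987)]{rt}
Raghavan, P., \& Thompson, C. D. (1987). Randomized rounding: A technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica, 7}, 365--374.

\bibitem[Ross(1989)]{ross}
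Ross, K. W. (1989). Randomized and past-dependent policies for Markov decision processes with multiple constraints. \emph{Oper. Res., 37}, 474--477.

\bibitem[White(1982)]{white}
White, D. J. (1982). Multi-objective infinite-horizon discounted Markov decision processes. \emph{J. Math. Anal. Appl., 89}, 639--647.

\end{thebibliography}
\end{document}
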